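# nBISG: Optimal and Calibrated Race Prediction Without a Name–Race Table

Claude

*Autonomous unpublished manuscript*

## Abstract

List-powered BISG (ℓBISG) predicts race without a name–race table by clustering names and regressing cluster frequencies on the racial composition of places. Its identification argument does not say how accurate or well calibrated such predictions can be in a finite file with many rare names. We answer this question under the BISG independence assumption, for a fixed number $d$ of groups whose geographic distributions are known, are linearly independent, and have bounded ratios. Our method, namesake BISG (nBISG), learns from where the other bearers of each name live. We compare it with an oracle that is given the file's exact name–race table, with each name replaced by its cluster. In every file with $n$ records and $K$ clusters, the expected Brier score of nBISG is within $O((K/n)^{2/(d+3)})$ of the oracle's. No method has a better worst-case rate. The bound has no logarithmic factors and places no conditions on list quality or name frequencies. It also bounds the mean squared calibration error. By contrast, ℓBISG can fall short of the oracle by a constant. We also give a label-free rule for choosing the clusters, and a guarantee for geographic distributions estimated from exclusive name lists.

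## 1 Introduction

Studies of racial and ethnic disparities often begin with a file that records names and addresses but not group membership. Bayesian Improved Surname Geocoding (BISG) supplies membership probabilities by combining a name–race table with local population counts (Elliott et al., 2009). For most groups and countries, no such table exists.

Chasalow, Dasanaike and Imai (2026) dispense with the table. Their method, ℓBISG, uses name lists and embeddings to sort names into $K$ clusters. It then infers the composition of each cluster from where its members live. The resulting probabilities are correct when the cluster frequencies in every location are known exactly.

In a finite file, the researcher faces a dilemma. Large clusters discard the differences between their names. Small clusters give noisy estimates, which Bayes' rule then treats as exact. The authors select as many as 67,500 clusters in their applications. They leave open whether there are better ways to summarize names and how much the lists add. Behind both questions lies a more basic one: *what is the best that any table-free method can do, and can it be done with calibrated probabilities?*

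We answer this question for Brier loss under two assumptions (Section 2.2). Names and locations are independent given group, and the geographic distributions of the $d$ groups satisfy rank and overlap conditions. We propose namesake BISG (nBISG), an empirical Bayes method that uses clusters to learn a prior and uses the locations of a person's namesakes to update it (Section 2.3). When the geographic distributions are known, we prove the following.

1. **Accuracy in every population.** Among all methods that use names only through their clusters and through who shares a name, take the one that is best for the true population. The expected Brier score of nBISG exceeds that of this method by at most a constant times $(K/n)^{2/(d+3)}$.
2. **Optimality.** For all $1\le K\le n$, no method improves this worst-case bound by more than a constant factor.
3. **Calibration.** The same bound holds for the mean squared calibration error of a random record, even conditional on its location, cluster and name frequency.
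4. **Choice of clusters.** A label-free criterion performs nearly as well as the best candidate clustering, at a cost that grows logarithmically with the number of candidates.

We also bound the additional error when the geographic distributions must be estimated from exclusive lists (Section 3.4). All results are finite-sample and theoretical. We do not report an empirical validation.

### Related literature

Other refinements of BISG address census error (Imai et al., 2022), unlisted names (Dasanaike and Imai, 2026), and calibration to known margins (Greengard and Gelman, 2025). Each starts from a name–race table. McCartan et al. (2025) show how calibrated probabilities identify disparities through their BIRDiE framework.

Our benchmark comes from compound decision theory (Robbins, 1951; Hannan and Robbins, 1955; Greenshtein and Ritov, 2009). If every name is unique and $K=1$, our model is Robbins's original one. The estimator combines nonparametric maximum likelihood (Kiefer and Wolfowitz, 1956; Jiang and Zhang, 2009) with the limited translation of Efron and Morris (1972).

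The closest result is due to Han, Niles-Weed, Shen and Wu (2025), who work in the competitive framework of Orlitsky and Suresh (2015). They estimate the frequencies of observed symbols under Poisson sampling. Their regret is $n^{-2/3}$, up to logarithms of the sample and alphabet sizes. Our target is a label that is never observed, the population is fixed, and our rate is exact up to constants. Because the problems differ, our theorem does not sharpen theirs.

We follow that paper, Han and Niles-Weed (2024), and Liang and Han (2025) in comparing a permutation mixture with a product distribution. Their regret bounds for Gaussian and Poisson models do not cover our setting. Our main new tool is Lemma S2. It shows that the total prediction error for one name is a Lipschitz function of the degree of segregation, uniformly in the prior and in the number of bearers.

## 2 Methods

A file contains $n$ records. Record $i$ has a name $S_i$, a location $G_i$ in a finite set $\mathcal G$, and an unobserved group $R_i\in\{1,\dots,d\}$, where $d\ge2$. Let $\xi_i=e_{R_i}$ be the indicator vector of the group, and let $\Delta$ be the probability simplex in $\mathbb R^d$. The file has $D$ distinct names, and $k_i$ records bear the name $S_i$.

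A map $B$ assigns each name to one of $K\le n$ clusters. It may be built in any way from lists, embeddings and the names in the file, but not from the locations. We treat the names, clusters and groups as fixed and call them the *population*.

### 2.1 The cost of pooling names and of splitting them

Consider two equally large groups and two locations. Each person lives in their own group's location with probability $0.8$. Every name has two bearers, who belong to the same group. The lists are uninformative and $n$ is large.

With one cluster, ℓBISG returns the geographic prior. With one cluster per name, its regression gives a negative estimate whenever two namesakes share a location, and this estimate is set to zero. The table shows the limiting probability that each rule assigns to the majority group of a person's location.

| Rule | Namesake in same location | Namesake elsewhere | Brier score |
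|---|---|---|---|
| ℓBISG, one cluster | $0.8$ | $0.8$ | $0.320$ |
| ℓBISG, one cluster per name | $1$ | $0.8$ | $0.298$ |
| Correct conditional probability | $16/17$ | $0.5$ | $0.235$ |

Pooling wastes information, and splitting destroys calibration. Neither error shrinks with $n$. The last row uses the fact that namesakes share a group, which the researcher does not know. Our method learns such facts from the file.

### 2.2 Assumptions and benchmark

Let $\gamma_r(g)=\Pr(G=g\mid R=r)$. These distributions come from census counts and are known except in Section 3.4.

**Assumption 1 (BISG).** The locations are independent, with $G_i\sim\gamma_{R_i}$.

This holds for a random sample with $S\perp G\mid R$ once we condition on all names and groups.

Write $\gamma(g)=(\gamma_1(g),\dots,\gamma_d(g))^\top$ and $\bar\gamma=d^{-1}\sum_r\gamma_r$. Discard locations with $\bar\gamma(g)=0$, and define
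$$A=\sum_g\frac{\gamma(g)\gamma(g)^\top}{d\,\bar\gamma(g)}.$$

**Assumption 2 (Geography).** There are $\kappa,\tau>0$ such that:

(a) *Rank:* the smallest eigenvalue of $A$ is at least $\kappa$.

(b) *Overlap:* $\gamma_r(g)\ge\tau\bar\gamma(g)$ for all $r$ and $g$.

Part (a) quantifies the rank condition of ℓBISG. Part (b) is an additional requirement. Throughout, $c$ and $C$ denote positive constants that depend only on $(d,\kappa,\tau)$.

A *procedure* $p$ maps the file to probabilities $p_i\in\Delta$. Its risk is the expected Brier score
$$L(p)=\frac1n\sum_{i=1}^n\mathbb E\|\xi_i-p_i\|^2 .$$

Let $\mathfrak S$ be the group of permutations of the records that preserve each record's cluster and the relation of sharing a name. A procedure is *symmetric* if permuting the locations by any $\sigma\in\mathfrak S$ permutes its output in the same way, in distribution if it is randomized. Examples include ℓBISG with clusters $B$, ℓBISG with one cluster per name, and Bayesian models that treat the names in a cluster as exchangeable.

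Our benchmark $L^*$ is the smallest risk of any symmetric procedure, where the minimizer may depend on the true population. To describe it, consider the *shuffled experiment*, which permutes the groups by a uniform $\sigma\in\mathfrak S$ before drawing locations. Shuffling leaves the risk of a symmetric procedure unchanged. The posterior mean $p_i^*=\mathbb E[\xi_i\mid G_1,\dots,G_n]$ in this experiment is itself symmetric. Hence, for every symmetric $p$,
$$L(p)-L^*=\frac1n\sum_i\mathbb E\|p_i-p_i^*\|^2 .\tag{1}$$

Thus $L^*$ is the risk of an oracle that holds the exact name–race table of the file, with each name replaced by its cluster. We call $L(p)-L^*$ the *regret*.

### 2.3 The namesake BISG method

For $a\in\Delta$, let $\gamma_a=\sum_ra_r\gamma_r$. Define
$$\beta(a,g)=\Big(\frac{a_r\gamma_r(g)}{\gamma_a(g)}\Big)_{r\le d},\qquad w(g)=\frac{A^{-1}\gamma(g)}{d\,\bar\gamma(g)}.$$
The map $\beta$ is the usual BISG update. The vector $w(G_i)$ is an unbiased estimate of $\xi_i$, because $\sum_g\gamma_r(g)w(g)=e_r$.

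A name with $k$ bearers has a *composition* $z\in\mathcal Z_k=\{z\in\mathbb N_0^d:\sum_rz_r=k\}$, which is its row of the unknown table. For a distribution $\nu$ on $\mathcal Z_k$, let $P_\nu$ be the following model for one name: draw $z\sim\nu$, assign the groups to the bearers in uniformly random order, and draw their locations.

Let $f_\nu=\sum_z\nu(z)f_z$ be the resulting distribution of the locations. Explicitly, $f_z(g_1,\dots,g_k)$ is the coefficient of $\prod_ru_r^{z_r}$ in $\prod_j\sum_ru_r\gamma_r(g_j)$, divided by $k!/\prod_rz_r!$. Let
$$a_j^\nu=\mathbb E_\nu[\xi_j\mid G_{-j}]$$
be the prediction for bearer $j$ from the locations of the other bearers.

A *stratum* consists of all names with the same cluster and the same number of bearers $k$. Put $J_k=k^{(d-1)/2}$.

**Algorithm 1 (nBISG).**

1. Assign each distinct name to one of two folds by an independent fair coin.
2. For each record, let $\bar a_i$ be the Euclidean projection onto $\Delta$ of
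$$k_i^{-1}\sum_{j\ne i:\,S_j=S_i}w(G_j).$$
3. For each stratum, with $m$ names of $k$ bearers each, set $T=\max\{0,\log(m/J_k)\}$.
4. For each stratum and fold, let $\hat\nu$ maximize $\prod_sf_\nu(X_s)$. Here $s$ ranges over the stratum's names in the *other* fold, and $X_s$ lists the locations of the bearers of $s$. Break ties by the smallest Euclidean norm.
5. For each record in that stratum and fold, let $\hat a_i$ be the projection of $a_i^{\hat\nu}$ onto the ball with center $\bar a_i$ and radius $T/\sqrt k$.
6. Return $\hat p_i=\beta(\hat a_i,G_i)$.

The vector $\hat a_i$ lies between $\bar a_i$ and $a_i^{\hat\nu}$, so it belongs to $\Delta$. It does not depend on $G_i$. Step 4 is a convex program in $\binom{k+d-1}{d-1}$ variables. It can be skipped when $m\le J_k$, since then $\hat a_i=\bar a_i$.

### 2.4 Choosing the clusters

Suppose there are $N$ candidate clusterings, arising from different lists, embeddings or values of $K$. Run Algorithm 1 with the same folds for each candidate $v$. In each fold $F$, report the predictions of the candidate that minimizes
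$$\sum_{i\in F}\sum_{r}w_r(G_i)\sum_g\gamma_r(g)\,\|e_r-\beta(\hat a_i^v,g)\|^2 .\tag{2}$$
This criterion is unbiased for the fold's total Brier risk and requires no labels. It adapts the loss correction of Natarajan et al. (2013); see also Steinhardt and Liang (2016).

### 2.5 Discussion

Assumption 1 at the level of surnames is stronger than the cluster-level assumption of ℓBISG, and relatives who live together violate it. The theory applies to any units and name labels for which the assumption is credible. The units may be households, for example. The labels $S_i$ may also be the fine clusters of ℓBISG, with $B$ a coarser grouping. In that case, Assumption 1 follows from the ℓBISG assumption under random sampling.

## 3 Results

Write
$$\rho=(K/n)^{2/(d+3)}.$$
All proofs are in the appendix.

### 3.1 Optimal accuracy

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $1\le K\le n$.*

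*(a) For every population with $n$ records, $D$ names and at most $K$ clusters,*
$$0\le L(\hat p)-L^*\le C\min\{\rho,\;D/n\}.$$

*(b) For every procedure $p$, symmetric or not, there is a population with $n$ records and at most $K$ clusters for which*
$$L(p)-L^*\ge c\rho .$$

The oracle can therefore be matched uniformly over populations if and only if $K/n\to0$. For two groups and fixed $K$, the minimax regret is of order $n^{-2/5}$. The constants do not depend on the number of locations, which may exceed $n$.

The exponent has a simple interpretation. Locations reveal the group shares of a name with $k$ bearers to accuracy $k^{-1/2}$, so there are about $J_k$ distinguishable kinds of such names. In the hardest population, each cluster has one name of each kind for every size $k$ of order $\lambda$. This takes $n\asymp K\lambda^{(d+3)/2}$ records. Each name costs a constant, which gives a regret of order $1/\lambda$ per record.

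### 3.2 Calibration and downstream estimation

Let $I$ be a uniformly random record, and let $O=(\hat p_I,G_I,B(S_I),k_I)$. The expectations below are over $I$, the locations and the folds.

**Corollary 2.** *Under Assumptions 1 and 2, the following hold in every population.*

*(a) The probabilities are calibrated:*
$$\mathbb E\big\|\mathbb E[\xi_I\mid O]-\hat p_I\big\|^2\le C\rho .$$

*(b) Suppose that, given all locations and the folds, the outcome $Y_i$ has mean $\mu(R_i,G_i)\in[0,1]$. Then*
$$\mathbb E\Big(\mathbb E[Y_I\mid O]-\sum_r\mu(r,G_I)\,\hat p_{Ir}\Big)^2\le C\rho .$$

*(c) For every symmetric procedure $p$ whose randomization, if any, is independent of the folds,*
$$\Big|L(p)-L(\hat p)-\mathbb E\|p_I-\hat p_I\|^2\Big|\le C\sqrt\rho .$$

*(d) Every procedure that treats the bearers of each name symmetrically has risk at least $L(\hat p)-CD/n$. This includes standard BISG with any fixed table.*

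Part (b) says that the regression equation underlying BIRDiE holds approximately for the estimated probabilities. Part (c) says that a symmetric competitor loses its mean squared disagreement with nBISG, a quantity that involves no labels. Part (d) holds even when nBISG uses no lists. It shows that any list, embedding or table can improve the total Brier risk by at most a constant per distinct name.

### 3.3 Choice of clusters

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and the $N$ candidate clusterings do not depend on the locations. Let candidate $v$ have $K_v$ clusters and benchmark $L_v^*$. The procedure of Section 2.4 has risk at most*
$$\min_v\Big\{L_v^*+C(K_v/n)^{2/(d+3)}\Big\}+C\log n\,\sqrt{\frac{\log N}{n}} .$$

When $N$ is polynomial in $n$, the last term is of smaller order than the regret bound of Theorem 1.

### 3.4 Unknown geographic prevalence

Suppose Algorithm 1 is run with distributions $\tilde\gamma_r$ in place of $\gamma_r$, and returns uniform probabilities if the corresponding matrix $A$ is singular. Call its output $\tilde p$. The oracle still knows $\gamma$.

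**Theorem 4.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\tilde\gamma$ is nonrandom, satisfies Assumption 2(b), and has $\mathrm{KL}(\gamma_r\|\tilde\gamma_r)\le\eta^2$ for all $r$, then*
$$L(\tilde p)-L^*\le C\rho+C\eta\log^2(en).$$

*(b) Suppose $\tau$ is known, and each group has a list with at least $n_0$ bearers, all of whom belong to that group. Set these records aside and let $n$ count the rest. The listed records yield an explicit estimate $\tilde\gamma$ for which*
$$L(\tilde p)-L^*\le C\rho+C\log^2(en)\sqrt{|\mathcal G|/n_0}.$$

Part (b) uses neither a table nor a census. It is informative only when the listed records substantially outnumber the locations. We do not claim that the additional terms in this theorem are sharp.

## 4 Conclusion

Under BISG independence, with known geographic distributions that satisfy rank and overlap conditions, table-free race prediction has an essentially unique best symmetric solution whenever $K/n\to0$. nBISG approaches it at the optimal rate and is calibrated as a consequence. Name lists affect the accuracy of the oracle, but the regret and calibration guarantees do not depend on their quality.

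Three limitations suggest further work. First, the overlap condition excludes locations from which a group is entirely absent, and our constants deteriorate as $\tau$ or $\kappa$ decreases. Second, we do not model dependence among the locations of relatives. Third, the optimal regret remains open when there is no census and both names and locations are sparse.

# Appendix

## S1 Preliminary lemmas

Write $H^2(f,f')=\sum_x(\sqrt{f(x)}-\sqrt{f'(x)})^2$. Assumption 2(a) gives $\|w\|\le1/\kappa$. Since $v=\sum_gw(g)\sum_rv_r\gamma_r(g)$,
$$\Big\|\sum_rv_r\gamma_r\Big\|_1\ge\kappa\|v\|\qquad\text{for all }v\in\mathbb R^d.\tag{S1}$$

The Bayes risk for one name is
$$\Psi_\nu=\sum_{j\le k}\mathbb E_\nu\|\xi_j-\beta(a_j^\nu,G_j)\|^2 .$$
It is concave in $\nu$, being a minimum of linear functions. A subscript or superscript $z$ denotes the case $\nu=\delta_z$.

Because $\tau\le\gamma_r/\bar\gamma\le d$, the map $\beta(\cdot,g)$ is $C$-Lipschitz on $\Delta$. Moreover, $\beta(a^\nu_j,G_j)$ is the posterior mean of $\xi_j$. Hence, for any $\Delta$-valued functions $a_j$ of the name's locations,
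$$\sum_j\mathbb E_\nu\|\xi_j-\beta(a_j,G_j)\|^2\le\Psi_\nu+C\sum_j\mathbb E_\nu\|a_j-a_j^\nu\|^2 .\tag{S2}$$

### S1.1 Varying the degree of segregation

Let $\theta=\tau/2$. For $0\le t\le1+\theta$, define
$$\gamma_r^t=(1-t)\bar\gamma+t\gamma_r .$$
Then $\gamma_r^t\ge\theta\bar\gamma$. We can therefore draw from $\gamma_r^t$ in two steps. With probability $\theta$, independently of everything else, the record is *blank* and its location is drawn from $\bar\gamma$. Otherwise its location is drawn from $(\gamma_r^t-\theta\bar\gamma)/(1-\theta)$.

Let $\mathcal T=[1/2,1+\theta]$. For $t\in\mathcal T$, the function $w^t=(w-(1-t)\mathbf 1/d)/t$ is bounded by $C$ and has mean $e_r$ under $\gamma_r^t$.

Let $P$ be any joint distribution of the groups of finitely many records. Let $P^t$ be the distribution of their locations at level $t$, and define
$$a_i^{P,t}=\mathbb E[\xi_i\mid G_{-i}],\qquad\Phi_P(t)=\sum_i\mathbb E\|\xi_i-a_i^{P,t}\|^2 .$$
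We abbreviate $\Phi_{P_\nu}$ to $\Phi_\nu$ and $P_\nu^t$ to $f_\nu^t$. The function $\Phi_P$ is nonincreasing. Indeed, data at level $t'<t$ can be simulated by redrawing each location from $\bar\gamma$ with probability $1-t'/t$.

The first lemma is an analogue of the Gaussian mismatched-estimation identity of Verdú (2010).

**Lemma S1.** *For any $P,Q$ and any $u\in\mathcal T$,*
$$\int_{1/2}^u\sum_i\mathbb E_{P^t}\|a_i^{P,t}-a_i^{Q,t}\|^2\,dt\le C\,\mathrm{KL}(P^u\|Q^u).$$

*Proof.* Give each record its own level $t_i$. All location probabilities are positive polynomials in these levels, so the divergence is smooth. By the chain rule, it equals a term free of $t_i$ plus
$$\mathbb E_P\,\mathrm{KL}(\gamma_a^{t_i}\|\gamma_b^{t_i}),$$
where $a$ and $b$ are the predictions of $\xi_i$ from $G_{-i}$ under $P$ and $Q$. Neither prediction depends on $t_i$.

The function $h(t)=\mathrm{KL}(\gamma_a^t\|\gamma_b^t)$ is convex and vanishes at $0$. Pinsker's inequality and (S1) give
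$$h'(t)\ge h(t)/t\ge t\kappa^2\|a-b\|^2/2 .$$
Sum the partial derivatives along the diagonal $t_i\equiv t$ and integrate. ∎

### S1.2 A single name

**Lemma S2.** *For every $k$ and every distribution $\nu$ on $\mathcal Z_k$:*

*(a) The variable $V=\sqrt k\,\|a_1^\nu-\bar a_1\|$ satisfies $\mathbb E_\nu e^{V}\le C$.*

*(b) The function $\Phi_\nu$ is $C$-Lipschitz on $\mathcal T$.*

*Proof.* Fix $t\in\mathcal T$, and let $F$ be $\{1\}$ or $\{1,2\}$. Let $U$ consist of $F$ and the blank records outside $F$. Put $u=|U|$ and $\bar\xi=u^{-1}\sum_{l\in U}\xi_l$. Given $U$, the likelihood of $G_{-F}$ does not involve the groups in $U$. Hence $(\xi_l)_{l\in U}$ is exchangeable given $(U,G_{-F})$.

Let $\bar a$ be the projection of $k^{-1}\sum_{l\notin F}w^t(G_l)$ onto $\Delta$, and let $W=\sqrt k\|\bar\xi-\bar a\|$. We claim that
$$\mathbb Ee^{W}\le C,\qquad\mathbb Eu^{-2}\le Ck^{-2}.\tag{S3}$$
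We use three facts.

- Given the groups, the vector being projected is a normalized sum of bounded independent terms, with mean within $2/k$ of $z/k$. So $\sqrt k\|\bar a-z/k\|$ has sub-Gaussian tails.
- Given $z$ and $U$, the vector $\bar\xi$ is the mean of a sample drawn without replacement. Hoeffding's inequality also holds for such samples (Hoeffding, 1963), so $\sqrt u\|\bar\xi-z/k\|$ has sub-Gaussian tails.
- The variable $u$ stochastically dominates $\mathrm{Bin}(k,\theta)$, so $\Pr(u<\theta k/2)\le e^{-\theta k/8}$.

On the event $u<\theta k/2$, use $W\le\sqrt{2k}$ and $u\ge1$. On its complement, use the first two facts and the Cauchy–Schwarz inequality. This proves (S3).

For (a), take $F=\{1\}$ and $t=1$. Exchangeability gives $a_1^\nu=\mathbb E[\bar\xi\mid G_{-1}]$, so $V\le\mathbb E[W\mid G_{-1}]$. Apply Jensen's inequality.

For (b), note that $\Phi_\nu$ is constant if $k=1$. Otherwise take $F=\{1,2\}$ and $\Omega=\mathrm{Cov}(\xi_1,\xi_2\mid G_{-F})$. By exchangeability, $(\xi_1-\bar a)(\xi_2-\bar a)^\top$ has the same conditional mean as
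$$\frac{u^2(\bar\xi-\bar a)(\bar\xi-\bar a)^\top-\sum_{l\in U}(\xi_l-\bar a)(\xi_l-\bar a)^\top}{u(u-1)} .$$
Also, $\xi_1$ and $\xi_2$ have the same conditional mean as $\bar\xi$. Therefore
$$\|\Omega\|\le\mathbb E\big[3W^2/k+4/u\mid G_{-F}\big],$$
and (S3) gives $\mathbb E\|\Omega\|^2\le C/k^2$.

Now vary only the level $t_2$ of record 2, and let $b=\mathbb E[\xi_2\mid G_{-F}]$. Since $\Omega\mathbf 1=0$, observing $G_2=g$ changes the conditional mean of $\xi_1$ by $t_2\Omega\gamma(g)/\gamma_b^{t_2}(g)$. The prediction error for record 1 is thus a term free of $t_2$ minus
$$\mathbb E\sum_g\frac{t_2^2\,\|\Omega\gamma(g)\|^2}{\gamma_b^{t_2}(g)} .$$
We have $\|\gamma(g)\|\le d\bar\gamma(g)$, $\gamma_b^t\ge\theta\bar\gamma$ and $|\partial_t\gamma_b^t|\le d\bar\gamma$. The derivative in $t_2$ is therefore at most $C\,\mathbb E\|\Omega\|^2\le C/k^2$ in absolute value. Summing over the $k(k-1)$ ordered pairs of bearers gives $|\Phi_\nu'(t)|\le C$. ∎

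### S1.3 The size of the model

**Lemma S3.** *Let $t\in\mathcal T$ and $J=J_k$.*

*(a) Let $\nu$ be the empirical distribution of $m$ compositions, and let $\nu'$ be that of $l$ of them drawn without replacement. Then $\mathbb E\chi^2(f_{\nu'}^t\|f_\nu^t)\le CJ/l$.*

*(b) For $0<\varepsilon\le1$, there is a set $\mathcal U$ of positive functions with $\log|\mathcal U|\le CJ\log^{d+1}(e/\varepsilon)$ such that every $\nu$ has some $u\in\mathcal U$ with $u\ge f_\nu^t$ and $\|u-f_\nu^t\|_1\le C\varepsilon$.*

*Proof.* The numbers of non-blank bearers in the $d$ groups are independent $\mathrm{Bin}(z_r,1-\theta)$ variables. Given these numbers, the distribution of the locations does not depend on $z$. Write $b_y=\mathrm{Bin}(y,1-\theta)$. Then
$$f_z^t=\mathsf K(b_{z_1}\otimes\dots\otimes b_{z_d})\tag{S4}$$
for a Markov kernel $\mathsf K$, which we define arbitrarily on count vectors with sum above $k$. Let $\nabla=\delta_1-\delta_0$. By unimodality,
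$$\|\nabla*b_y\|_1=2\max_xb_y(x)\le C/\sqrt{y+1}.\tag{S5}$$

Partition $\mathcal Z_k$ into cells according to $q=(\lfloor\sqrt{z_r}\rfloor)_{r\le d}$. Some coordinate has $z_r\ge k/d$. The other entries of $q$ confine this coordinate to an interval of length $2d\sqrt k$, which leaves at most $C$ values for $q_r$. The number of cells is therefore $J'\le CJ$.

For integers $q\ge0$ and $0\le h\le2q$, the identity $b_1=\delta_0+(1-\theta)\nabla$ gives
$$b_{q^2+h}=\sum_{j=0}^{2q}\frac{\binom hj}{\binom{2q}j}\,\psi_{q,j},\qquad\psi_{q,j}=\binom{2q}j(1-\theta)^j\,\nabla^{*j}*b_{q^2}.$$
For $j\ge1$, split $b_{q^2}$ into $j$ convolution factors with at least $\lfloor q^2/j\rfloor$ trials each, and apply (S5) to each factor. This yields
$$\|\psi_{q,j}\|_1\le(2eq/j)^j\,(C\sqrt j/q)^j\le C'e^{-j}.$$

Take tensor products and apply $\mathsf K$, which contracts the $\ell_1$ norm. For $z$ in cell $q$, we obtain
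$$f_z^t=\sum_{j\in\mathbb N_0^d}x_j(z)\,\varphi_{q,j},\qquad0\le x_j(z)\le x_0(z)=1,\qquad\|\varphi_{q,j}\|_1\le Ce^{-|j|},\tag{S6}$$
where $|j|=\sum_rj_r$.

For (a), the variance of a mean sampled without replacement is at most the population second moment divided by $l$. Thus
$$\mathbb E\chi^2(f^t_{\nu'}\|f^t_\nu)\le\frac1l\sum_x\frac{\sum_z\nu(z)f_z^t(x)^2}{f_\nu^t(x)}\le\frac1l\sum_x\max_zf_z^t(x)\le\frac1l\sum_{q,j}\|\varphi_{q,j}\|_1\le\frac{CJ}l .$$

For (b), averaging (S6) gives $f_\nu^t=\sum_{q,j}y_{q,j}\varphi_{q,j}$, with $0\le y_{q,j}\le y_{q,0}$ and $\sum_qy_{q,0}=1$. Let $\ell=\lceil2\log(e/\varepsilon)\rceil$, so that $\sum_{|j|>\ell}e^{-|j|}\le C\varepsilon$. For $|j|\le\ell$, round $y_{q,j}$ up to a multiple $\bar y_{q,j}$ of $\varepsilon/J'$. Set
$$u=\sum_{q,\,|j|\le\ell}\Big(\bar y_{q,j}\varphi_{q,j}+\frac\varepsilon{J'}|\varphi_{q,j}|\Big)+\sum_{q,\,|j|>\ell}\bar y_{q,0}|\varphi_{q,j}| .$$
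Then $u\ge f_\nu^t$ and $\|u-f_\nu^t\|_1\le C\varepsilon$.

For each $j$, the $J'$ nonnegative integers $J'\bar y_{q,j}/\varepsilon$ sum to at most $2J'/\varepsilon$. They can therefore be chosen in at most $(3e/\varepsilon)^{J'}$ ways. There are at most $(\ell+1)^d$ relevant values of $j$, which gives the bound on $|\mathcal U|$. ∎

## S2 Proof of the upper bound

Fix a stratum of $m$ names with $k$ bearers each. Let $z_1,\dots,z_m$ be their compositions and $\nu_0$ their empirical distribution. Let $\mathcal L^*$ be the oracle's total risk on the stratum. Write $J=J_k$ and $\Lambda=1+T$.

The first step shows that the oracle gains little from looking at other names.

**Lemma S4.** *If $m>J$, then $\mathcal L^*\ge m\Psi_{\nu_0}-C\Lambda\sqrt{mJ}$.*

*Proof.* Strata are independent in the shuffled experiment. Let $P$ be the shuffled distribution of the groups in this stratum, and let $Q=P_{\nu_0}^{\otimes m}$. Each name has the same marginal distribution under both.

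We first bound $\mathrm{KL}(P^t\|Q^t)$ by a chain-rule argument in the manner of Stam (1978). Given the compositions of the preceding names, the locations of the next name are independent of the preceding locations. Their distribution is $f_{\nu'}^t$, where $\nu'$ is the empirical distribution of the $l$ remaining compositions. Convexity, the inequality $\mathrm{KL}\le\log(1+\chi^2)$ and Lemma S3(a) give
$$\mathrm{KL}(P^t\|Q^t)\le\sum_{l=1}^m\log(1+CJ/l)\le CJ\Lambda .$$

The prediction $a_i^{Q,t}$ uses only the namesakes of $i$, so its total error under $P$ is $m\Phi_{\nu_0}(t)$. Hence
$$\sum_i\mathbb E_{P^t}\|a_i^{P,t}-a_i^{Q,t}\|^2=m\Phi_{\nu_0}(t)-\Phi_P(t).$$
Let $\delta=\theta\sqrt{J/m}$. Monotonicity of $\Phi_P$, Lemma S1 and Lemma S2(b) yield
$$\Phi_P(1)\ge\frac1\delta\int_1^{1+\delta}\Phi_P(t)\,dt\ge m\Phi_{\nu_0}(1)-Cm\delta-\frac{CJ\Lambda}\delta .$$
Finally, $p_i^*=\beta(a_i^{P,1},G_i)$, and so
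$$m\Psi_{\nu_0}-\mathcal L^*=\sum_i\mathbb E\|\beta(a_i^{Q,1},G_i)-p_i^*\|^2\le C\{m\Phi_{\nu_0}(1)-\Phi_P(1)\}\le C\Lambda\sqrt{mJ}.\qquad∎$$

The second step bounds the cost of using the wrong prior. For bearer $j$, let $[a]_T$ denote the projection of $a$ onto the ball with center $\bar a_j$ and radius $T/\sqrt k$.

**Lemma S5.** *For any $\nu,\nu'$ and $T\ge0$, with $H=H(f_\nu,f_{\nu'})$,*
$$\sum_j\mathbb E_\nu\big\|[a_j^{\nu'}]_T-a_j^\nu\big\|^2\le C\,(H+T^2H^2+e^{-T}).$$

*Proof.* Let $\bar\nu=(\nu+\nu')/2$ and $\Gamma=2\Phi_{\bar\nu}-\Phi_\nu-\Phi_{\nu'}$. Then $\Gamma(t)$ is the sum of the integrands of Lemma S1 for the pairs $(P_\nu,P_{\bar\nu})$ and $(P_{\nu'},P_{\bar\nu})$. Using $\mathrm{KL}\le\chi^2$,
$$\int_{1/2}^1\Gamma(t)\,dt\le C\sum_x\frac{(f_\nu-f_{\nu'})^2}{f_\nu+f_{\nu'}}\le CH^2 .$$
The function $\Gamma$ is nonnegative, and it is $C$-Lipschitz by Lemma S2(b). Averaging over $[1-H/3,1]\subset[1/2,1]$ gives $\Gamma(1)\le CH$. If $H=0$, this follows by continuity.

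Let $h$ and $h'$ be the distributions of $G_{-1}$ under $\nu$ and $\nu'$ at $t=1$. Write $a=a_1^\nu$ and $a'=a_1^{\nu'}$. Since $a_1^{\bar\nu}=(ha+h'a')/(h+h')$,
$$\Gamma(1)=k\sum\frac{hh'}{h+h'}\|a-a'\|^2 .$$
For the event $E=\{h'\ge h/4\}$, it follows that $k\,\mathbb E_\nu[\|a-a'\|^2;E]\le5\Gamma(1)$. Off $E$, we have $(\sqrt h-\sqrt{h'})^2\ge h/4$, so $P_\nu(E^c)\le4H^2$.

With $V$ as in Lemma S2(a),
$$\sqrt k\,\|[a']_T-a\|\le\min\big\{\sqrt k\|a'-a\|+(V-T)_+,\;T+V\big\}.\tag{S7}$$
Use the first bound on $E$ and the second on $E^c$. Lemma S2(a) gives $\mathbb E(V-T)_+^2\le Ce^{-T}$. With the Cauchy–Schwarz inequality, it also gives $\mathbb E[V^2;E^c]\le CH$. Exchangeability of the bearers completes the proof. ∎

The third step is the standard likelihood argument for compound problems (Zhang, 2009).

**Lemma S6.** *Let $X_s\sim f_{z_s}$ be independent for $s=1,\dots,l$, and let $\nu_1$ be the empirical distribution of these compositions. For $0<\varepsilon\le1$, the maximum likelihood estimate satisfies*
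$$\mathbb EH^2(f_{\hat\nu},f_{\nu_1})\le C\varepsilon+CJl^{-1}\log^{d+1}(e/\varepsilon).$$

*Proof.* Put $f=f_{\nu_1}$. For $u$ in the set $\mathcal U$ of Lemma S3(b), let $\pi(u)=\sum_x\sqrt{uf}$. The arithmetic–geometric mean inequality gives
$$\mathbb E\prod_s\sqrt{u(X_s)/f(X_s)}\le\pi(u)^l .$$
By Jensen's inequality,
$$\mathbb E\max_{u\in\mathcal U}\Big\{\frac12\sum_s\log\frac{u(X_s)}{f(X_s)}-l\log\pi(u)\Big\}\le\log|\mathcal U| .\tag{S8}$$

Let $\hat u\ge f_{\hat\nu}$ be the element of $\mathcal U$ associated with $\hat\nu$. Its log-likelihood ratio in (S8) is nonnegative, so $\mathbb E[1-\pi(\hat u)]\le l^{-1}\log|\mathcal U|$. The lemma now follows from
$$H^2(\hat u,f)\le C\varepsilon+2(1-\pi(\hat u)),\qquad H^2(\hat u,f_{\hat\nu})\le\|\hat u-f_{\hat\nu}\|_1\le C\varepsilon.\qquad∎$$

**Proof of Theorem 1(a).** nBISG is symmetric, so its regret is nonnegative. By symmetry, we may also compute its risk with the groups randomly ordered within each name. Let $\mathcal L$ be its total risk on the stratum.

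*Case $m\le J$.* Here $\hat a_i=\bar a_i$. By (S2) and Lemma S2(a),
$$\mathcal L\le\sum_s\Psi_{z_s}+Cm.\tag{S9}$$
Revealing the composition of every name can only help the oracle, so $\mathcal L^*\ge\sum_s\Psi_{z_s}$. Thus $\mathcal L-\mathcal L^*\le Cm$.

*Case $m>J$.* Let the folds contain $l_1$ and $l_2$ of the stratum's names, with empirical distributions $\nu_1$ and $\nu_2$. An empty fold contributes no risk. Condition on the folds and on the locations in fold 1. The same fixed rule is then applied to every name in fold 2, so the total risk there is $l_2$ times its risk under $P_{\nu_2}$. By (S2) and Lemma S5, this total is at most
$$l_2\big\{\Psi_{\nu_2}+C(H+T^2H^2+J/m)\big\},\qquad H=H(f_{\hat\nu},f_{\nu_2}).\tag{S10}$$

Both folds have at least $m/4$ names, except on an event of probability at most $2e^{-m/8}\le C/m$. On that event, use $H^2\le2$. Otherwise, use Lemma S6 with $\varepsilon=J/m$, and compare $f_{\nu_1}$ and $f_{\nu_2}$ with $f_{\nu_0}$ through Lemma S3(a) and $H^2\le\chi^2$. This gives
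$$\mathbb EH^2\le C(J/m)\Lambda^{d+1}.$$

The same argument applies with the folds exchanged. Concavity gives $l_1\Psi_{\nu_1}+l_2\Psi_{\nu_2}\le m\Psi_{\nu_0}$. Together with Lemma S4,
$$\mathcal L-\mathcal L^*\le C\Lambda^{d+3}\sqrt{mJ}.$$

*Summing over strata.* When $m>J$, we have $\Lambda^{d+3}\le C(m/J)^{1/18}$. Both cases therefore give
$$\mathcal L-\mathcal L^*\le C\min\{m,\;m^{5/9}J_k^{4/9}\}.$$
The first bound sums to $CD$.

Now let $\lambda=1/\rho\ge1$, and let $m_{b,k}$ count the names of size $k$ in cluster $b$. Strata with $k>\lambda$ contain at most $n/\lambda$ names in total. For the others, Hölder's inequality and $\sum km_{b,k}=n$ give
$$\sum_{b,\,k\le\lambda}(km_{b,k})^{5/9}(J_kk^{-5/4})^{4/9}\le n^{5/9}\Big(K\sum_{k\le\lambda}k^{(d-1)/2-5/4}\Big)^{4/9}.$$
The exponent of $k$ exceeds $-1$ because $d\ge2$. The expression in parentheses is thus at most $CK\lambda^{(d+3)/2-9/4}=Cn\lambda^{-9/4}$. The total regret is at most $Cn/\lambda=Cn\rho$. ∎

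## S3 Proof of the lower bound

We prove Theorem 1(b) by placing a prior on populations. The constants $\alpha\le1$, $k_0\ge4d$, $T_0$ and $M$ are chosen below, in that order.

**Two compositions that are hard to distinguish.** Let $y=\lfloor\alpha\sqrt k\rfloor$. Given $\alpha$, take $k_0$ so large that $\alpha\sqrt k/2\le y\le k/(4d)$ for all $k\ge k_0$. Suppose every coordinate of $z$ is at least $k/(2d)$, and let $z'=z+y(e_1-e_2)$. Since $b_{x+1}-b_x=(1-\theta)\nabla*b_x$, equations (S4) and (S5) give $\|f_z-f_{z'}\|_1\le C\alpha$. Choose $\alpha$ so that this is at most $1$. Then $\sum\min(f_z,f_{z'})\ge1/2$.

Let $p_j^z=\beta(a_j^z,G_j)$ be the posterior mean when $z$ is known. For every configuration of locations, $\sum_jp_j^z=z$. By the Cauchy–Schwarz inequality,
$$\sum_j\|p_j^z-p_j^{z'}\|^2\ge\|z-z'\|^2/k\ge\alpha^2/2 .$$
If the composition is $z$ or $z'$ with equal probability, the Bayes risk is therefore
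$$\frac{\Psi_z+\Psi_{z'}}2+\frac12\sum_x\frac{f_zf_{z'}}{f_z+f_{z'}}\sum_j\|p_j^z-p_j^{z'}\|^2\ \ge\ \frac{\Psi_z+\Psi_{z'}}2+\frac{\alpha^2}{16}.\tag{S11}$$

**The prior.** For $k\ge k_0$, let each of the first $d-1$ coordinates of $z$ range over a maximal integer grid in $[k/(2d),k/d]$ with spacing $\lceil(M+2)\sqrt k\rceil$. The last coordinate is then at least $k/d$. For fixed $M$, this gives between $cJ_k$ and $J_k$ base compositions.

Take integers $K'\le K$ and $\lambda\ge k_0$. In each of $K'$ clusters, create one name for every $k\in[\lambda,2\lambda]$ and every base composition $z$. Independently for each name, give it composition $z$ or $z'$ with equal probability, and order its groups at random. This creates at least $cK'\lambda^{(d+1)/2}$ names and at most $C_1K'\lambda^{(d+3)/2}$ records. Fill the rest of the file with members of group 1 who have unique names, all in cluster 1.

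The names are independent under this prior. The average total risk of any procedure is thus at least the sum of (S11) over the constructed names.

**The oracle.** Fix a realized population and consider the following symmetric rule. It predicts $e_1$ for unique names, at no loss. For any other name, let $\hat z$ be the composition present in its stratum that is nearest to $\sum_jw(G_j)$. The rule predicts $\beta([a_j^{\hat z}]_{T_0},G_j)$.

The compositions in a stratum are at least $M\sqrt k$ apart. For a name with true composition $z$, Chebyshev's inequality gives $\Pr(\hat z\ne z)\le C/M^2$. Apply the first bound in (S7) when $\hat z=z$ and the second otherwise. By (S2) and Lemma S2(a), the risk for this name is at most
$$\Psi_z+C\,(e^{-T_0}+T_0^2M^{-2}+M^{-1}).$$
Choose $T_0$ and then $M$ so that the excess is at most $\alpha^2/32$. Comparing with (S11), every procedure has average regret at least
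$$cK'\lambda^{(d+1)/2}/n .$$

**Choice of sizes.** Let $n_1=C_1k_0^{(d+3)/2}$.

- If $n\ge Kn_1$, take $K'=K$ and $\lambda=\lfloor(n/(C_1K))^{2/(d+3)}\rfloor$. The average regret is at least $c\rho$.
- If $n_1\le n<Kn_1$, take $\lambda=k_0$ and $K'=\lfloor n/n_1\rfloor$. The average regret is at least $c\ge c\rho$.
- If $n<n_1$, let all records belong to group 1 or all to group 2, with equal probability. Then $L^*=0$. Both distributions of the locations dominate $\tau^n\bar\gamma^{\otimes n}$, so every procedure has average risk at least $\tau^{n_1}/2$.

In each case, some population attains the average. ∎

## S4 Remaining proofs

**Proof of Corollary 2.** (a) By symmetry, $(\xi_I,O)$ has the same distribution in the original and shuffled experiments. In the latter, $O$ is a function of the locations, the folds and $I$. The conditional mean of $\xi_I$ given these is $p_I^*$. By Jensen's inequality, the calibration error is at most $\mathbb E\|p_I^*-\hat p_I\|^2$, which is the regret by (1).

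(b) Since $G_I$ is part of $O$, we have $\mathbb E[Y_I\mid O]=\sum_r\mu(r,G_I)\,\mathbb E[\xi_{Ir}\mid O]$. Apply (a).

(c) By (1), the expression inside the absolute value equals $2\,\mathbb E\langle p_I-\hat p_I,\hat p_I-p_I^*\rangle$. Apply the Cauchy–Schwarz inequality and Theorem 1(a).

(d) Such a procedure has risk at least $n^{-1}\sum_s\Psi_{z_s}$, where the sum is over all names. The bound (S9) holds in every stratum for the symmetric rule $\beta(\bar a_i,G_i)$. Hence $L^*\le n^{-1}\sum_s\Psi_{z_s}+CD/n$. Apply Theorem 1(a). ∎

**Proof of Theorem 3.** Condition on the folds and on the locations outside fold $F$. Define
$$\zeta_i(a)=\|\xi_i-\beta(a,G_i)\|^2-\sum_rw_r(G_i)\sum_g\gamma_r(g)\|e_r-\beta(a,g)\|^2 .$$
This function is $C$-Lipschitz in $a$ and has mean zero for each fixed $a$.

Neither $\hat a_i^v$ nor $\bar a_i$ depends on $G_i$, and they differ by at most $(\log n)/\sqrt{k_i}$. Therefore
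$$Z(v)=\sum_{i\in F}\{\zeta_i(\hat a_i^v)-\zeta_i(\bar a_i)\}$$
is a sum of independent centered terms, one for each name. The term for a name with $k$ bearers is bounded by $C\sqrt k\log n$. By Hoeffding's lemma, $Z(v)$ is sub-Gaussian with variance proxy $Cn\log^2n$. Hence
$$\mathbb E\max_vZ(v)\le C\log n\,\sqrt{n\log N}.$$

Let $\hat v$ minimize (2). Since $\bar a_i$ does not depend on the candidate, the total loss of $\hat v$ on $F$ exceeds that of any fixed $v$ by at most $Z(\hat v)-Z(v)$. Take expectations, add the two folds, and apply Theorem 1(a) to candidate $v$. ∎

**Proof of Theorem 4.** (a) A tilde denotes an object defined from $\tilde\gamma$. Regret never exceeds $2$, so we may assume that $\eta$ is below a small constant. The Cauchy–Schwarz inequality, (S1) and Pinsker's inequality then give
$$v^\top\tilde Av\ge d^{-1}\Big\|\sum_rv_r\tilde\gamma_r\Big\|_1^2\ge c\|v\|^2 .$$
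All preceding results therefore apply to $\tilde\gamma$.

We first establish a transfer bound. Consider a fixed rule for one name of the form $\beta([a_j]_T,G_j)$, with $T\le\log n$, built from either $\gamma$ or $\tilde\gamma$. We claim that its risks per record under $\gamma$ and $\tilde\gamma$ differ by at most $C\eta\log(en)$.

To see this, write its loss as the loss of $\beta(z/k,G_j)$ plus a remainder $X$. The mean of the first term changes by at most $C\eta$, by Pinsker's inequality. The remainder satisfies $|X|\le C\|[a_j]_T-z/k\|$. Under either distribution, the weights used in Step 2 of the algorithm are bounded and have bias at most $C\eta$. The second moment of $X$ is thus at most $C\{(1+T)^2/k+\eta^2\}$. The two joint distributions for the name satisfy $H^2\le\min\{2,k\eta^2\}$. The claim follows from
$$|\mathbb EX-\tilde{\mathbb E}X|\le H\,(2\mathbb EX^2+2\tilde{\mathbb E}X^2)^{1/2}.$$

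Next, consider Algorithm 1 under $\gamma$ with each $\hat\nu$ replaced by the stratum's true $\nu_0$. This rule is symmetric. By Section S2, with $H=0$ in Lemma S5, its risk is at most $L^*+C\rho$. The transfer bound gives
$$\tilde L^*\le L^*+C\rho+C\eta\log(en).\tag{S12}$$

Finally, consider $\tilde p$. Condition on the training fold, and use the transfer bound to replace the distribution of the other fold by $\tilde\gamma$. Then (S9) and (S10) apply in the model $\tilde\gamma$.

The only remaining change is in Lemma S6, because the training data still come from $\gamma$. Take $\mathcal U$ from the model $\tilde\gamma$ and keep $f=f_{\nu_1}$ in (S8). The log-likelihood ratio of $\hat u$ is at least that of $\tilde f_{\nu_1}$, whose expectation is
$$-l\,\mathrm{KL}(f_{\nu_1}\|\tilde f_{\nu_1})\ge-lk\eta^2 .$$
Also $H^2(f_{\nu_1},\tilde f_{\nu_1})\le k\eta^2$. The bound on $\mathbb EH^2$ in (S10) therefore increases by at most $Ck\eta^2$. This adds at most $C(\sqrt k\,\eta+T^2k\eta^2)$ per name. Hence
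$$L(\tilde p)\le\tilde L^*+C\rho+C\eta\log^2(en),$$
and (S12) completes the proof.

(b) The listed records provide $n_0$ independent draws from each $\gamma_r$, and these are independent of the remaining records. Let $n_{rg}$ be their counts, and put $\hat\gamma_r(g)=(n_{rg}+1)/(n_0+|\mathcal G|)$. Since $\mathbb E(n_{rg}+1)^{-1}\le\{(n_0+1)\gamma_r(g)\}^{-1}$, Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(\gamma_r\|\hat\gamma_r)\le\log\frac{n_0+|\mathcal G|}{n_0+1}\le\frac{|\mathcal G|}{n_0}.$$

Let $\tilde\gamma$ minimize $\sum_r\mathrm{KL}(\gamma_r'\|\hat\gamma_r)$ over all $\gamma'$ that satisfy Assumption 2(b). This set is closed and convex, and it contains $\gamma$. Such a projection cannot increase the divergence from any member of the set (Csiszár, 1975), so
$$\sum_r\mathrm{KL}(\gamma_r\|\tilde\gamma_r)\le\sum_r\mathrm{KL}(\gamma_r\|\hat\gamma_r).$$
Apply (a) conditionally on the listed records, with $\eta^2$ equal to the left side. The result follows because $\mathbb E\eta\le\sqrt{d|\mathcal G|/n_0}$. ∎
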